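# Optimality of Compressed Least-Squares among Statistical Query Learners under Projection-Dependent Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

A $k$-sparse vector in $\mathbb R^D$ is determined by $O(k\log D)$ random projections, yet least-squares regression on $d$ such projections is biased. We ask whether a better learner can remove this bias when the sparsity basis is unknown and the sampling distribution may depend on the projection. Suppose that $R=d/(k\log D)\ge2$ and that $k$ and $\log D/\log d$ are large. We prove that the smallest mean squared error that a statistical query learner of complexity $D^{c(1+\log k/\log R)}$ can guarantee is
$$\frac{2k\log D}{d+2k\log D},$$
up to a factor arbitrarily close to one, on which the constant $c>0$ depends.

Least-squares on Gaussian projections attains this value. The lower bound holds for every linear projection and arbitrary nonlinear predictors, even with noiseless labels. It is superpolynomial in $D$ when $R=k^{o(1)}$. In contrast, once $R$ exceeds an absolute constant, exhaustive search drives the error to zero with polynomially many samples. We also determine the optimal error under limited dependence on the projection, and show that the exponent of the lower bound is tight for weak dependence and nearly ternary inputs.

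---

Random projections are a convenient way to learn from very long, sparse feature vectors. They need no knowledge of the basis in which the inputs are sparse, and they leave a regression problem of modest size. Ordinary least-squares on the compressed inputs (COLS) pays for this with a bias. When the data are independent of the projection, the squared bias is of order $1/d$ (Maillard and Munos 2009; Kabán 2014), and precise asymptotics are available (LeJeune et al. 2022). Fard et al. (2012) used sparsity to make the approximation uniform over the input space, with a squared error of order $k\log d\,\log(eD/k)/d$. A uniform bound applies to every sampling strategy. This includes strategies that depend on the projection, such as filtering examples by their compressed features.

It is not evident that any bias is necessary. In this regime the projection is injective on sparse vectors, so a learner that knew the basis could reconstruct each input. Without the basis, reconstruction becomes blind compressed sensing (Gleichman and Eldar 2011), a form of overcomplete dictionary learning. Efficient algorithms exist under distributional assumptions (Arora, Ge, and Moitra 2014; Barak, Kelner, and Steurer 2015; Awasthi and Vijayaraghavan 2018; Novikov and White 2023). Prediction could be easier still, since it does not require finding the dictionary.

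The same question arises for features stored in superposition in neural networks. Garg, Kleinberg, and Peng (2026) prove dimension lower bounds for linear readouts. The experiments of Barin-Pacela et al. (2026) point to dictionary learning as the obstacle to better readouts. We know of no earlier lower bound on this bias that covers learners with arbitrary nonlinear outputs.

In this paper, we prove such a bound in the statistical query model, and it matches COLS in the leading constant. We measure the dependence of the sampling on the projection by a number $\Lambda$: the sampler draws from a fixed distribution and keeps at least an $e^{-\Lambda}$ fraction of the draws. When $k$, $\Lambda$ and $\log D/\log d$ exceed suitable constants and $d\ge 2k\log D$, the optimal error within the stated query budget is essentially $2\ell/(d+2\ell)$, where $\ell=\min\{\Lambda,k\log D\}$. This formula joins the $1/d$ rate of Maillard and Munos to the uniform rate of Fard et al. For these learners, the worst-case benefit of sparsity is that it caps $\Lambda$ at $k\log D$.

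## Notations and Sampling Assumptions

Vectors and matrices are written in bold, $\|\cdot\|$ is the Euclidean or operator norm, and logarithms are natural. For an unknown orthogonal matrix $\mathbf\Psi$ with columns $\boldsymbol\psi_j$, the input space is
$$\mathcal X=\{\mathbf\Psi\mathbf s:\ \|\mathbf s\|_0\le k,\ \|\mathbf s\|\le1\}.$$
An input $\mathbf x$ is drawn from a distribution $\mu$ on $\mathcal X$. The learner sees $\mathbf z=\mathbf\Phi^T\mathbf x\in\mathbb R^d$ and $y=\mathbf w^T\mathbf x$, where $\|\mathbf w\|\le1$. The error of a predictor $f$ is
$$\operatorname{err}_\mu(f)=\mathbb E_\mu\big(f(\mathbf z)-y\big)^2 .$$
A lower bound on this quantity also bounds the worst-case squared error over $\mathcal X$. We call $\mathbf\Phi$ *Gaussian* if its entries are i.i.d. $\mathcal N(0,1/d)$.

Let $\mu_0$ be a distribution on $\mathcal X$. We call $\mu$ a *$\Lambda$-selection* of $\mu_0$ if $d\mu/d\mu_0\le e^\Lambda$. By convention, every distribution on $\mathcal X$ is an $\infty$-selection. The objects $\mathbf\Psi$, $\mathbf w$ and $\mu_0$ are always independent of $\mathbf\Phi$. The selection may depend on all four.

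We assume throughout that $2k\log D\le d\le D$, and write
$$R=\frac{d}{k\log D},\qquad \kappa=1+\frac{\log k}{\log R},\qquad \ell=\min\{\Lambda,k\log D\},\qquad \mathcal B=\frac{2\ell}{d+2\ell}.$$
Note that $\mathcal B\ge\ell/d$.

A *statistical query (SQ) learner of complexity $T$* (Kearns 1998) adaptively chooses at most $T$ functions $\phi(\mathbf z,y)\in[-1,1]$. For each, it receives an arbitrary number within $1/T$ of $\mathbb E_\mu\phi$. It then outputs any predictor. The model covers the usual moment and gradient methods (Feldman et al. 2017).

Least-squares fits this model. Suppose that the features lie in $\mathbb R^p$, and that both features and weights have norm at most $K\ge1$. Querying the $p^2+p$ relevant moments determines the objective, up to an additive constant, with uniform error $3pK^4/T$. The minimizer of the estimate therefore has excess error at most
$$6pK^4/T. \tag{1}$$

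## Bias of Compressed Ordinary Least-Squares

We begin with the benchmark. The dependence on $\Lambda$ comes from a change of measure familiar in adaptive data analysis (Russo and Zou 2016).

**Theorem 1.** *For every $\alpha\in(0,1)$ there is a $C$ such that the following holds for $k,\Lambda\ge C$. Fix $\mathbf\Psi,\mathbf w,\mu_0$ and let $\mathbf\Phi$ be Gaussian. With probability at least $0.9$, we have $\|\mathbf\Phi^T\mathbf x\|\le3$ on $\mathcal X$, and there is a $\mathbf u$ with $\|\mathbf u\|\le1$ such that every $\Lambda$-selection $\mu$ satisfies*
$$\operatorname{err}_\mu(\mathbf z\mapsto\mathbf u^T\mathbf z)\le(1+\alpha)\mathcal B .$$

All proofs are in the appendix. The least-squares predictor under $\mu$ is at least as good as $\mathbf u$. By Eqn 1, its norm-constrained version is an SQ learner of complexity $d^3$ with error at most $(1+2\alpha)\mathcal B$.

A standard covering argument shows that this bias has no statistical cause.

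**Theorem 2.** *There is an absolute constant $C$ such that the following holds for $R\ge C$. Fix $\mathbf\Psi$ and let $\mathbf\Phi$ be Gaussian. With probability at least $0.99$, for every $\mathbf w$ and every $\mu$ on $\mathcal X$, exhaustive search on $n$ i.i.d. examples finds, with probability at least $0.99$ and without knowing $\mathbf\Psi$, a predictor with error at most $CdD\log(nD)/n$.*

## Random Projections and Spherical Designs

Let $d'=d-1$, and let $\sigma$ be the uniform distribution on the unit sphere of $\mathbb R^{d'}$. A probability measure on this sphere is a *$q$-design* if it agrees with $\sigma$ on all polynomials of degree at most $q$. Moment matching is the basis of the SQ bounds of Diakonikolas, Kane, and Stewart (2017). Diakonikolas, Kane, and Sun (2023) use designs obtained by convex duality for this purpose. We need a version of their principle in which the design occupies the whole space.

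**Lemma 3.** *Let $q\ge2$ be even, $d'\ge3$, and let $\lambda$ be a $q$-design. If $\mathbf U$ is a uniformly random orthogonal matrix, then every measurable $F$ with $|F|\le1$ satisfies*
$$\mathbb E_{\mathbf U}\Big(\int F(\mathbf U\boldsymbol\theta)\,d\lambda(\boldsymbol\theta)-\sigma(F)\Big)^2\le(q/d')^{q/2}.$$

We next produce designs from projected sparse vectors. Let $G_1,\dots,G_h$ be disjoint index sets with union $G$. A *support* $S$ consists of one index from each set. A *mask* on $S$ is the unit vector $\mathbf m\in\mathbb R^G$ that vanishes outside $S$ and has values
$$\mathbf m_S=\sqrt{1-d^{-2}}\,\frac{\mathbf 1}{\sqrt h}+\frac{\boldsymbol\omega}{d}, \tag{2}$$
where $\boldsymbol\omega$ is a uniform unit vector in $\mathbf 1^\perp\subset\mathbb R^h$, independent of $S$. For $\mathbf g\in\mathbb R^G$, let $\mathbf g_S^\circ$ be the projection of $\mathbf g_S$ onto $\mathbf 1^\perp$.

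**Theorem 4.** *Let $h\ge7$, $H\ge d^{40}$ and $h\log H\le d'$. Let $p$ be a product distribution on supports that gives each index probability at most $1/H$, and let $\mathcal S$ be a set of supports with $p(\mathcal S)\ge1/2$. Let $\nu$ be the law of a mask whose support is drawn from $p(\cdot\mid\mathcal S)$. Fix $\mathbf g$ such that $\|\mathbf g_S^\circ\|\ge1$ on $\mathcal S$, and such that $\zeta=\mathbf g^T\mathbf m$ stays in an interval of length $\sqrt d$. Let $q\ge2$ satisfy*
$$q\le\frac{\log H}{16\log\big(32d'/(h\log H)\big)} . \tag{3}$$
*Let $\mathbf B\in\mathbb R^{d'\times G}$ have i.i.d. standard normal entries, and write $\mathbf B\mathbf m=r\boldsymbol\theta$ with $r=\|\mathbf B\mathbf m\|$. Then, with probability at least $0.99$, there is a probability measure $\nu^*\le10\nu$ under which the conditional law of $\boldsymbol\theta$ given $(\zeta,r)$ is almost surely a $q$-design.*

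The conditioning matters. In our application the learner can read both $\zeta$ and $r$ from an example, and a query may depend on them arbitrarily.

## Optimality of Compressed Least-Squares

The following is the main result.

**Theorem 5.** *For every $\alpha\in(0,1)$ there are $c,C>0$ such that, whenever $k,\Lambda\ge C$ and $D\ge d^C$, there is a distribution $\pi_0$ on $k$-sparse vectors in the unit ball with the following property.*

*Fix any $\mathbf\Phi\in\mathbb R^{D\times d}$ and any SQ learner of complexity at most $D^{c\kappa}$. Draw $\mathbf\Psi$ uniformly, set $\mathbf w=\boldsymbol\psi_1$, and let $\mu_0$ be the law of $\mathbf\Psi\mathbf s$ for $\mathbf s\sim\pi_0$. With probability at least $0.9$, there are a $\Lambda$-selection $\mu$ of $\mu_0$ and a valid rule for answering queries such that the output $\hat f$ satisfies*
$$\operatorname{err}_\mu(\hat f)\ge(1-\alpha)\mathcal B$$
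*with probability at least $0.9$ over the learner's randomness. This holds even if the learner is given $\mathbf\Phi$, $\pi_0$ and $\mathbf w$.*

Each hard input is a multiple of $\mathbf w$ plus a mask. The selection favors masks whose projection cancels that of the first term, and a budget of $\ell$ suffices to cancel an amplitude of about $\sqrt{2\ell/d}$. The sign of the label is then recorded only in the direction of the projected mask. Theorem 4 makes this direction a design at the cost of a further constant factor, and Lemma 3 hides it from the queries.

Theorems 1 and 5 identify $\mathcal B$ as the optimal guarantee for every budget between $d^3$ and $D^{c\kappa}$. For bounded $R$, the upper end of this range is $D^{\Omega(\log k)}$.

They also determine the projection size needed under unrestricted sampling. Take a small fixed $\epsilon$, and let $k$ and $\log D/\log d$ grow. SQ learners of polynomial complexity reach error $\epsilon^2$ at
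$$d=(2+o(1))\,\frac{1-\epsilon^2}{\epsilon^2}\,k\log D$$
and no earlier. By Theorem 2, exhaustive search needs only $O(k\log D)$ projections, with a constant independent of $\epsilon$.

## The Cost of Removing the Bias

When the dependence on the projection is weak, the exponent $\kappa$ cannot be improved on a class that contains our hard instances.

**Theorem 6.** *There is an absolute constant $C$ such that the following holds for $R\ge C$, $1\le\Lambda\le\log D$ and $h\le k$. Fix $\mathbf\Psi,\mathbf w,\mu_0$, and suppose that $\mu_0$ is supported within distance $4\sqrt{\Lambda/d}$ of $\mathbf\Psi\{0,\pm h^{-1/2}\}^D$. Let $\mathbf\Phi$ be Gaussian. With probability at least $0.9$, norm-constrained polynomial least-squares has error at most $C\Lambda^2/d^2$ on every $\Lambda$-selection, with SQ complexity $D^{C\kappa}$.*

The distribution in Theorem 5 satisfies this assumption with $h=k-1$. Where both theorems apply, improving on COLS by a constant factor on this class therefore has SQ complexity $D^{\Theta(\kappa)}$. A similar passage from polynomial to quasi-polynomial cost appears in the dictionary learning algorithm of Barak, Kelner, and Steurer (2015).

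## Discussion

The bias of compressed regression is usually attributed to lost information or to the use of a linear predictor. In the regime studied here, the information is preserved and nonlinear predictors without bias can be learned from polynomially many samples. The difficulty lies in finding them. Among SQ learners below the stated budget, neither another linear projection nor another regression method improves on the worst-case guarantee of Gaussian COLS.

The result has three main limits. First, it concerns the SQ model, and algorithms outside that model, such as lattice reduction, sometimes do better (Zadik et al. 2022). Second, the sampling must depend on the projection. A constant $\Lambda$ is enough, but we prove nothing for $\Lambda=0$. Third, $D$ must be at least a large fixed power of $d$.

Theorem 6 also leaves a gap. We do not know whether complexity $D^{O(\kappa)}$ suffices to beat COLS for arbitrary coefficients and unrestricted sampling.

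## Appendix

*Proof of Theorem 1.* By scaling, assume $\|\mathbf w\|=1$. Let $\chi=\|\mathbf\Phi^T\mathbf w\|$ and $\mathbf u_1=\mathbf\Phi^T\mathbf w/\chi$. The component of $\mathbf\Phi$ orthogonal to $\mathbf w$ is independent of $\mathbf\Phi^T\mathbf w$. Hence
$$\mathbf\Phi\mathbf u_1=\chi\mathbf w+\mathbf g/\sqrt d, \tag{4}$$
where $\mathbf g$ is standard normal on $\mathbf w^\perp$. Since $\mathbb E(\chi-1)^2\le\mathbb E(\chi^2-1)^2=2/d$, we have $|\chi-1|\le15/\sqrt d$ with probability at least $0.99$.

Let $\mathbf x_\perp$ be the component of $\mathbf x$ orthogonal to $\mathbf w$. Put $\xi(\mathbf x)=\mathbf g^T\mathbf x_\perp/\|\mathbf x_\perp\|$, with $\xi=0$ if $\mathbf x_\perp=0$. Take $\mathbf u=\beta\mathbf u_1$ with $\beta=d/(d+2\ell)$. By Cauchy–Schwarz,
$$(\mathbf w^T\mathbf x-\mathbf u^T\mathbf z)^2\le(1-\beta\chi)^2+\beta^2\xi(\mathbf x)^2/d .$$

We bound $\mathbb E_\mu\xi^2$ in two ways. Fix $t\in(0,1/2)$. Markov's inequality gives $\mathbb E_{\mu_0}e^{t\xi^2}\le100/\sqrt{1-2t}$ with probability at least $0.99$. By Jensen's inequality, every $\Lambda$-selection then satisfies
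$$t\,\mathbb E_\mu\xi^2\le\Lambda+\log\big(100/\sqrt{1-2t}\big). \tag{5}$$
Also, $\mathbf x_\perp$ lies in one of at most $D^k$ fixed subspaces of dimension at most $k$. Gaussian concentration and a union bound give $\sup_{\mathcal X}|\xi|\le\sqrt k+\sqrt{2k\log D+10}$ with probability at least $0.99$.

For $t$ close to $1/2$ and $C$ large, these two bounds give $\mathbb E_\mu\xi^2\le(2+\alpha)\ell$. Since $(1-\beta)^2+2\beta^2\ell/d=\mathcal B$, the square root of the error is at most $\sqrt{(1+\alpha/2)\mathcal B}+15/\sqrt d$. This proves the error bound, because $\mathcal B\ge C/d$.

Finally, the standard bound on the norm of a Gaussian matrix, with the same union bound, gives
$$\sup_{\mathcal X}\|\mathbf\Phi^T\mathbf x\|\le1+\sqrt{k/d}+\sqrt{(2k\log D+10)/d}\le3$$
with probability at least $0.99$. □

*Proof of Theorem 2.* Let $\mathcal A$ be the set of $d\times D$ matrices $\mathbf A'$ satisfying $\|\mathbf s\|/2\le\|\mathbf A'\mathbf s\|\le2\|\mathbf s\|$ for all $2k$-sparse $\mathbf s$. For $R\ge C$, the matrix $\mathbf A=\mathbf\Phi^T\mathbf\Psi$ lies in $\mathcal A$ with probability at least $0.99$ (Baraniuk et al. 2008).

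Take a $1/n$-net of $\mathcal A$ in operator norm, with its points in $\mathcal A$, and a $1/n$-net of the unit ball. The number $N$ of pairs $(\mathbf A',\mathbf w')$ satisfies $\log N=O(dD\log(nD))$. Each pair defines the predictor $\mathbf z\mapsto\mathbf w'^T\mathbf s'$, where $\mathbf s'$ minimizes $\|\mathbf A'\mathbf s'-\mathbf z\|$ over $k$-sparse vectors in the unit ball.

For the pair nearest to $(\mathbf A,\mathbf\Psi^T\mathbf w)$ and for $\mathbf z=\mathbf A\mathbf s$, we have $\|\mathbf A'(\mathbf s'-\mathbf s)\|\le2/n$. This predictor is therefore within $5/n$ of the label everywhere on $\mathcal X$.

Output any predictor in the family that is within $5/n$ on all examples. By a union bound, with probability at least $0.99$ it violates this accuracy on a set of $\mu$-measure at most $\log(100N)/n$. Squared errors never exceed $4$, which gives the claim. □

*Proof of Lemma 3.* By Jensen's inequality, the map from $F$ to the function $\mathbf U\mapsto\int F(\mathbf U\boldsymbol\theta)d\lambda$ is a contraction in $L^2$. It thus suffices to treat polynomials with $\|F\|_{L^2(\sigma)}\le1$.

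Write $F=\sum_jF_j$ in spherical harmonics, and let $P_j$ be the Gegenbauer polynomial normalized by $P_j(1)=1$. By the addition theorem (see Atkinson and Han 2012), the left side of the lemma equals
$$\sum_{j\ge1}\|F_j\|_2^2\iint P_j(\boldsymbol\theta^T\boldsymbol\theta')\,d\lambda\,d\lambda .$$
The terms with $j\le q$ vanish.

Laplace's formula states that $P_j(t)=\mathbb E(t+i\sqrt{1-t^2}\,\omega_1)^j$, where $\omega_1$ is a coordinate of a uniform unit vector in $\mathbb R^{d'-1}$. For $j>q$ it gives
$$|P_j(t)|\le\mathbb E\big(t^2+(1-t^2)\omega_1^2\big)^{q/2}.$$
The right side is a polynomial of degree $q$ in $t$. Its double integral is therefore the same under $\lambda$ as under $\sigma$, where it equals
$$\mathbb E_\sigma(\theta_1^2+\theta_2^2)^{q/2}=\prod_{i=1}^{q/2}\frac{2i}{d'+2i-2}\le(q/d')^{q/2}. \qquad\square$$

The next lemma turns approximate designs into exact ones. For a finite measure $\lambda$ on the sphere, define
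$$\operatorname{disc}(\lambda)^2=\sum_Y\big(\lambda(Y)-\sigma(Y)\big)^2,$$
where $Y$ ranges over an orthonormal basis of the spherical harmonics of degrees $0,\dots,4q$. Thus $|\lambda(P)-\sigma(P)|\le\operatorname{disc}(\lambda)\|P\|_2$ for polynomials $P$ of degree at most $4q$.

**Lemma 7.** *If $q\ge1$ and $\operatorname{disc}(\lambda)\le100^{-q}$, there is a function $\rho$ with values in $[1/2,1]$ such that $\lambda(\rho Y)=0$ for all harmonics $Y$ of degrees $1,\dots,q$.*

*Proof.* As $\rho$ varies, the vectors $(\lambda(\rho Y))_Y$ form a compact convex set. Suppose that it misses the origin. Then there is a polynomial $P$ of degree at most $q$, with $\sigma(P)=0$ and $\|P\|_2=1$, such that $\lambda(\rho P)>0$ for every admissible $\rho$.

Hypercontractivity on the sphere (Beckner 1992) gives $\|P\|_s\le(s-1)^{q/2}$ for $s\ge2$. With $\eta=100^{-q}$, it follows that
$$|\lambda(P)|\le\eta,\qquad\lambda(P^2)\ge1-3^q\eta\ge\tfrac12,\qquad\lambda(P^4)\le9^q+49^q\eta\le2\cdot9^q .$$
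Hölder's inequality yields $\lambda(|P|)\ge\lambda(P^2)^{3/2}\lambda(P^4)^{-1/2}\ge3^{-q}/4$. For $\rho=\frac34-\frac14\operatorname{sgn}P$ we obtain $\lambda(\rho P)\le\frac34\eta-3^{-q}/16<0$, a contradiction. □

*Proof of Theorem 4.* We bound the discrepancy on small cells in the $(\zeta,r)$-plane, apply Lemma 7 on each cell, and let the cells shrink.

**Cells.** Fix an integer $L$. Divide the range of $\zeta$ into $L$ intervals of length $\delta=\sqrt d/L$. Retain the intervals $J$ with $\nu(J):=\nu(\zeta\in J)\ge1/(2L)$. Their total mass is at least $1/2$. Divide $(0,\infty)$ into $L$ intervals $I$ of equal probability under the $\chi_{d'}$ distribution.

Give the cell $(J,I)$ the weight $\pi_{JI}=\nu(J)/L$, and define
$$\lambda_{JI}(F)=\frac{\mathbb E_\nu[F(\boldsymbol\theta);\,\zeta\in J,\ r\in I]}{\pi_{JI}},\qquad\Delta_L=\sum_{J,I}\pi_{JI}\operatorname{disc}(\lambda_{JI})^2 .$$
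The functions $F_{IY}(r\boldsymbol\theta)=\sqrt L\,1_I(r)Y(\boldsymbol\theta)$ are orthonormal under the standard Gaussian measure $\Gamma$ on $\mathbb R^{d'}$. In terms of them,
$$\Delta_L=\sum_J\nu(J)\sum_{I,Y}\Big(\mathbb E_\nu[F_{IY}(\mathbf B\mathbf m)\mid\zeta\in J]-\Gamma(F_{IY})\Big)^2 .$$

**Reduction to overlaps.** As in the low-degree method (Kunisky, Wein, and Bandeira 2019), take independent $\mathbf m,\mathbf m'\sim\nu$ and set $t=\mathbf m^T\mathbf m'$. The nonzero entries of a mask lie in $(0,2/\sqrt h]$. Hence, with $X=|S\cap S'|$,
$$0\le t\le4X/h,\qquad1-t\ge d^{-2}(1-\boldsymbol\omega^T\boldsymbol\omega'). \tag{6}$$

Given the masks, $\mathbf B\mathbf m$ and $\mathbf B\mathbf m'$ are standard Gaussian vectors with correlation $t$. The covariance of $F(\mathbf B\mathbf m)$ and $F(\mathbf B\mathbf m')$ is $\langle F,(T_t-T_0)F\rangle$, where $T_t$ multiplies Hermite polynomials of degree $i$ by $t^i$.

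All the $F_{IY}$ lie in the closed span of radial functions times harmonics of degree at most $4q$. This space has the orthogonal basis
$$L_i^{(j+d'/2-1)}(r^2/2)\,r^jY_j(\boldsymbol\theta),\qquad i\ge0,\quad j\le4q,$$
where $L_i^{(\cdot)}$ is a Laguerre polynomial and $Y_j$ is a basis harmonic of degree $j$. Each basis element is an eigenfunction of $T_t$ with eigenvalue $t^{j+2i}$.

The operator $T_t-T_0$ is positive semidefinite. The sum of the covariances over $I$ and $Y$ is therefore at most its trace on this space,
$$K(t)=\frac{\sum_{j\le4q}N_jt^j}{1-t^2}-1,$$
where $N_j\le\binom{d'+j-1}{j}$ is the dimension of the harmonics of degree $j$. Since $\nu(J)\ge1/(2L)$,
$$\mathbb E_{\mathbf B}\Delta_L\le2L\,\mathbb E\big[K(t);\ |\zeta-\zeta'|\le\delta\big]. \tag{7}$$

**Bounding the overlaps.** If $X=0$, then $K(t)=0$. Otherwise put $s=h\log H/(32d')\le1/32$. Eqn 3 says that $s^{-4q}\le H^{1/4}$. Using $\sum_jN_j(st)^j\le(1-st)^{-d'}\le e^{2d'st}$ and Eqn 6, we get
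$$K(t)\le\frac{s^{-4q}e^{2d'st}}{1-t}\le\frac{d^2H^{(1+X)/4}}{1-\boldsymbol\omega^T\boldsymbol\omega'} .$$

Fix $S,S'$ and $\boldsymbol\omega$. Let $\mathbf v$ be the projection of $\boldsymbol\omega'$ onto a plane in $\mathbf 1^\perp$ containing $\boldsymbol\omega$ and $\mathbf g^\circ_{S'}$. Its density on the unit disk is $\frac{h-3}{2\pi}(1-\|\mathbf v\|^2)^{(h-5)/2}$, and $1-\boldsymbol\omega^T\boldsymbol\omega'\ge(1-\|\mathbf v\|^2)/2$. The event $|\zeta-\zeta'|\le\delta$ confines $\mathbf v$ to a strip of width at most $2d\delta$. Since $h\ge7$,
$$\mathbb E_{\boldsymbol\omega'}\Big[\frac1{1-\boldsymbol\omega^T\boldsymbol\omega'};\ |\zeta-\zeta'|\le\delta\Big]\le2hd\delta .$$

Under $p\otimes p$, collisions in different sets $G_i$ are independent and each has probability at most $1/H$. Conditioning both supports on $\mathcal S$ costs a factor of at most $4$. Thus
$$\mathbb E[H^{X/4};X\ge1]\le4\big((1+H^{-3/4})^h-1\big)\le8hH^{-3/4}.$$
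Substituting into Eqn 7 gives, for every $L$,
$$\mathbb E_{\mathbf B}\Delta_L\le32h^2d^{7/2}H^{-1/2}\le d^7H^{-1/2}.$$

**Passing to the limit.** By Fatou's lemma and Markov's inequality, with probability at least $0.99$ we have $\liminf_L\Delta_L\le100d^7H^{-1/2}<H^{-1/4}/4$. Fix such a $\mathbf B$ and a sequence $L\to\infty$ with $\Delta_L<H^{-1/4}/4$.

Call a cell good if its discrepancy is at most $H^{-1/8}$. The good cells have total weight at least $1/4$, and each has $\nu$-mass at least $(1-H^{-1/8})\pi_{JI}$. Eqn 3 gives $32^q\le H^{1/16}$, so Lemma 7 applies to every good cell. Define $\rho_L(\mathbf m)$ by that lemma on good cells, and set it to zero elsewhere. Then $0\le\rho_L\le1$ and $\mathbb E_\nu\rho_L\ge1/10$.

Let $\rho$ be a weak limit of a subsequence in $L^2(\nu)$. It satisfies the same two bounds. Let $F$ be continuous with compact support in $\mathbb R\times(0,\infty)$, and let $Y$ be a harmonic of degree between $1$ and $q$. The function $\rho_LY$ integrates to zero on every cell, and the largest oscillation of $F$ on a cell tends to zero. Hence
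$$\mathbb E_\nu\big[\rho\,F(\zeta,r)\,Y(\boldsymbol\theta)\big]=0 .$$
The measure $\nu^*=\rho\nu/\mathbb E_\nu\rho$ has the required properties. □

*Proof of Theorem 5.* It is enough to prove the bound $(1-20\alpha)\mathcal B$ for $\alpha\le1/40$. The constant $C$ is taken sufficiently large in terms of $\alpha$.

**The base distribution.** Set
$$h=k-1,\qquad M=\lceil D^{1-\alpha}\rceil,\qquad b=\sqrt{2(1-3\alpha)\ell},\qquad a_\pm=(1\pm4\alpha)\,b/\sqrt d .$$
Fix disjoint sets $G_1,\dots,G_h\subset\{2,\dots,D\}$ of size $M$. Let $\pi_0$ be the law of
$$\mathbf s=\varsigma\,\frac{a\mathbf e_1+\mathbf m}{\sqrt{1+a_+^2}} . \tag{8}$$
Here $\varsigma$ is a uniform sign, $a$ is uniform on $[a_-,a_+]$, and $\mathbf m$ is a mask on a uniform support, all independent. The vector $\mathbf s$ is $k$-sparse and has norm at most one. It lies within $a_++a_+^2/2+2/d\le4\sqrt{\ell/d}$ of $\{0,\pm h^{-1/2}\}^D$, as claimed after Theorem 6.

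The label has sign $\varsigma$, and its square is at least
$$y_0^2:=\frac{a_-^2}{1+a_+^2}\ge\Big(\frac{1-4\alpha}{1+4\alpha}\Big)^2\frac{b^2}{d+b^2}\ge(1-19\alpha)\mathcal B . \tag{9}$$

**Coordinates.** Let $E$ be a $d$-dimensional subspace containing the columns of $\mathbf\Phi$. Since $\mathbf z$ is a function of the orthogonal projection $P_E\mathbf x$, we may give the learner $P_E\mathbf x$. Write
$$\mathbf u_0=\frac{P_E\mathbf w}{\|P_E\mathbf w\|}=\mathbf w\cos\varphi-\mathbf v\sin\varphi,$$
where $\varphi\in(0,\pi/2)$ and $\mathbf v\perp\mathbf w$ is a unit vector. The space $E'=E\cap\mathbf u_0^\perp$ has dimension $d'$ and is orthogonal to $\mathbf w$ and $\mathbf v$.

Put $\gamma=\tan\varphi/\sqrt{D-1}$. The variable $\tan^2\varphi$ is a ratio of independent $\chi^2_{D-d}$ and $\chi^2_d$ variables. Therefore $|\gamma\sqrt d-1|\le\alpha$ with probability at least $0.99$.

For $j\in G$, let $g_j=\sqrt{D-1}\,\mathbf v^T\boldsymbol\psi_j$, and let the $j$th column of $\mathbf B$ be $\sqrt{D-1}\,P_{E'}\boldsymbol\psi_j$. Given $\mathbf w$, the row $\mathbf g^T$ and the matrix $\mathbf B$ form a rescaled $d\times hM$ block of a uniform orthogonal matrix of order $D-1$.

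Jiang and Ma (2019, Theorem 1) prove that a $p_1\times p_2$ block of a uniform orthogonal matrix of order $N$, multiplied by $\sqrt N$, approaches an i.i.d. standard normal matrix in total variation whenever $p_1p_2/N\to0$. Here $dhM/(D-1)\le4d^2D^{-\alpha}$. At a cost of $0.01$ in probability, we may thus treat all entries of $\mathbf g$ and $\mathbf B$ as independent standard normals.

With $\zeta=\mathbf g^T\mathbf m$ and $\mathbf B\mathbf m=r\boldsymbol\theta$, the example given by Eqn 8 is
$$P_E\mathbf x=\frac{\varsigma}{\sqrt{1+a_+^2}}\Big((a-\gamma\zeta)\cos\varphi\;\mathbf u_0+\frac{r\boldsymbol\theta}{\sqrt{D-1}}\Big),\qquad y=\frac{\varsigma a}{\sqrt{1+a_+^2}} . \tag{10}$$

**Tilting the supports.** This step is a high-temperature estimate for the random energy model (Derrida 1981). Let $\tau=b/\sqrt h$, so that $\tau^2/2\le(1-2\alpha)\log D$. Define
$$W_j=e^{\tau g_j-\tau^2/2},\qquad Z_i=\frac1M\sum_{j\in G_i}W_j .$$
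Then $\mathbb EW_j=1$ and
$$M^{-\alpha}\,\mathbb EW_j^{1+\alpha}=M^{-\alpha}e^{\alpha(1+\alpha)\tau^2/2}\le D^{-2\alpha^3}.$$

For independent centered variables and $1\le s\le2$, one has $\mathbb E|\sum_jX_j|^s\le2\sum_j\mathbb E|X_j|^s$ (von Bahr and Esseen 1965). This gives $\mathbb E|Z_i-1|^{1+\alpha}\le4D^{-2\alpha^3}$. By Markov's inequality, outside an event of probability $400h^3D^{-2\alpha^3}+hD^{-(1-\alpha)\alpha^3}$,
$$\max_i|Z_i-1|\le\frac1{10h},\qquad\max_j\frac{W_j}M\le D^{-\alpha^3}. \tag{11}$$

Let $p$ choose $j\in G_i$ with probability $W_j/(MZ_i)$, independently over $i$. Under Eqn 11, these probabilities are at most $1/H$ for $H=D^{\alpha^3}/2$, and $\prod_iZ_i\ge0.9$.

Write $\bar g_S=h^{-1/2}\sum_{j\in S}g_j$, and set
$$\mathcal S=\{S:\ |\bar g_S-b|\le\alpha b/2,\ \ 1\le\|\mathbf g_S^\circ\|\le h\}.$$
The weight $\prod_{j\in S}W_j=e^{b\bar g_S-b^2/2}$ shifts each coordinate of $\mathbf g_S$ by $\tau$. Therefore
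$$\mathbb E\sum_{S\notin\mathcal S}M^{-h}\prod_{j\in S}W_j\le\Pr\big(|\mathcal N(0,1)|>\alpha b/2\big)+\Pr\big(\chi_{h-1}\notin[1,h]\big)\le10^{-4}.$$
With probability at least $0.99$, both Eqn 11 and $p(\mathcal S)\ge1/2$ hold. The density of $p(\cdot\mid\mathcal S)$ with respect to the uniform law on supports is then at most
$$3e^{(1+\alpha)b^2/2}\le3e^{(1-2\alpha)\ell}.$$
For $S\in\mathcal S$, Eqn 2 gives $|\zeta-\bar g_S|\le1$, and hence $|\zeta-b|\le\alpha b$.

**The selected distribution.** Since $b\le\sqrt d$ and $H\ge d^{40}$, the hypotheses of Theorem 4 hold. Let $q$ be the largest even integer satisfying Eqn 3. Using $R\ge2$ and $D\ge R^C$, we have
$$c_1\frac{\log D}{\log R}\le q\le\tfrac12\log D$$
for some $c_1>0$ that depends only on $\alpha$. It follows that
$$(q/d')^{q/2}\le(kR)^{-q/2}\le D^{-c_1\kappa/2}. \tag{12}$$

Call $\mathbf\Psi$ *suitable* if the events above and the conclusion of Theorem 4 hold. This has probability at least $0.96$. For a suitable $\mathbf\Psi$, define $\mu$ through Eqn 8, now with $\mathbf m\sim\nu^*$ and
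$$a=\gamma\zeta+\xi,$$
where $\xi$ is independent and uniform on $[-\alpha b/\sqrt d,\ \alpha b/\sqrt d]$. The bounds on $\gamma$ and $\zeta$ ensure that $a\in[a_-,a_+]$. Given $\mathbf m$, the density of $a$ with respect to its base law is at most $4$. Altogether,
$$d\mu/d\mu_0\le4\cdot10\cdot3\,e^{(1-2\alpha)\ell}\le e^\ell .$$
Thus $\mu$ is a $\Lambda$-selection.

**A reference distribution.** By Eqn 10, an example is a function of $\Xi=(\varsigma,\xi,\zeta,r)$ and $\boldsymbol\theta$. Given $\Xi$, the law of $\boldsymbol\theta$ is a $q$-design. Define a reference law on examples by keeping $\Xi$ and replacing $\boldsymbol\theta$ with an independent uniform unit vector in $E'$.

The map $(\varsigma,\xi,\boldsymbol\theta)\mapsto(-\varsigma,-\xi,-\boldsymbol\theta)$ preserves this law and leaves $P_E\mathbf x$ unchanged. It replaces $y$ by a label $y'$ of the opposite sign, with $|y-y'|\ge2y_0$. Every predictor therefore has error at least $y_0^2$ under the reference law.

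**Indistinguishability.** Let $\mathbf U$ be a uniform orthogonal transformation of $E'$, extended by the identity on its complement. It fixes $\mathbf w$. The distribution $\mathbf U\mu$ is a $\Lambda$-selection for the basis $\mathbf U\mathbf\Psi$, and its examples are obtained by replacing $\boldsymbol\theta$ with $\mathbf U\boldsymbol\theta$.

Set $c=c_1/10$ and $T=D^{c\kappa}$. Apply Lemma 3 conditionally on $\Xi$, followed by the inequalities of Jensen and Chebyshev. By Eqn 12, the mean of any fixed query under $\mathbf U\mu$ differs from its reference mean by more than $1/T$ with probability at most $T^2\cdot T^{-5}$.

Fix the learner's randomness and run it with the reference means as answers. This produces at most $T$ queries and a predictor $\hat f$, none of which depends on $\mathbf U$. Clipping $\hat f$ to $[-1,1]$ can only reduce its error. After clipping, append the query $(\hat f-y)^2/4$.

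Except with probability $(T+1)T^{-3}\le10^{-3}$ over $\mathbf U$, all these reference means are valid answers for $\mathbf U\mu$. Use the rule that returns the reference mean whenever it is valid, and the true mean otherwise. The learner then outputs $\hat f$, and Eqn 9 gives
$$\operatorname{err}_{\mathbf U\mu}(\hat f)\ge y_0^2-4/T\ge(1-20\alpha)\mathcal B ,$$
where the last step uses $T\ge d^2$.

By Markov's inequality, for a set of $\mathbf U$ of probability at least $0.99$, this conclusion holds with probability at least $0.9$ over the learner's randomness. Finally, the law of $\mathbf U$ depends on $\mathbf\Psi$ only through $\mathbf w$, which $\mathbf U$ fixes. Hence $\mathbf U\mathbf\Psi$ is again uniform, and the theorem follows from $0.96\cdot0.99>0.9$. □

*Proof of Theorem 6.* Here $C_1,C_2,\dots$ are absolute constants. By scaling, assume $\|\mathbf w\|=1$. Let $\mathbf A=\mathbf\Phi^T\mathbf\Psi$ have columns $\mathbf a_j$. Write $\mathbf x=\mathbf\Psi(\mathbf t+\mathbf e)$, where $\mathbf t\in\{0,\pm h^{-1/2}\}^D$ and $\|\mathbf e\|\le4\sqrt{\Lambda/d}$.

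Set $q=\lceil5\log D/\log R\rceil$, which is at most $\log D$ for $C$ large. Define
$$P(s)=c_q\int_0^s\big(u(1-u^2)\big)^{2q}du,\qquad P(1)=1 .$$
This odd polynomial has degree $Q=6q+1$. Restricting the integral to $[1/3,2/3]$ shows that $c_q\le3\cdot16^q$. For $s\in\{0,\pm1\}$ and every real $\varepsilon$,
$$|P(s+\varepsilon)-s|\le c_q6^{2q}\big(|\varepsilon|^{2q+1}+|\varepsilon|^{6q+1}\big).$$

Put $\hat t_j(\mathbf z)=h^{-1/2}P(\sqrt h\,\mathbf a_j^T\mathbf z)$. For fixed $\mathbf x$, the difference $\mathbf a_j^T\mathbf z-t_j-e_j$ is an average of $d$ independent centered subexponential variables. By Bernstein's inequality, $\sqrt h(\mathbf a_j^T\mathbf z-t_j)$ has $L^{12q+2}$ norm at most $C_1/\sqrt R$. Consequently,
$$\mathbb E_{\mathbf\Phi}(\hat t_j-t_j)^2\le(C_2/R)^{2q}\le R^{-q}\le D^{-5}.$$
Since $e^\Lambda\le D$, with probability at least $0.99$ every $\Lambda$-selection satisfies $\mathbb E_\mu\|\hat{\mathbf t}-\mathbf t\|^2\le100D^{-3}$.

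Let $\mathbf v=\mathbf\Psi^T(\mathbf\Phi\mathbf\Phi^T-\mathbf I)\mathbf w$, and consider the polynomial
$$f(\mathbf z)=\mathbf w^T\mathbf\Phi\mathbf z-\mathbf v^T\hat{\mathbf t}(\mathbf z).$$
Its error is $f(\mathbf z)-y=\mathbf v^T\mathbf e+\mathbf v^T(\mathbf t-\hat{\mathbf t})$. We have $\mathbb E\|\mathbf v\|^2=(D+1)/d$, so $\|\mathbf v\|^2\le D$ with probability at least $0.99$. The second term then has mean square at most $100/D^2$.

For the first term, Eqn 4 gives $\mathbf\Psi\mathbf v=(\chi^2-1)\mathbf w+\chi\mathbf g/\sqrt d$. Apply the argument of Eqn 5 with $t=1/4$ to $\mathbf g^T\mathbf\Psi\mathbf e/\|\mathbf e\|$, and use $|\chi-1|\le15/\sqrt d$. This yields $\mathbb E_\mu(\mathbf v^T\mathbf e)^2\le C_3\Lambda^2/d^2$ for all $\Lambda$-selections, with probability at least $0.98$.

It remains to bound the complexity. Use as features the monomials of degree at most $Q$, each multiplied by the square root of its multinomial coefficient. Their number is at most $(2ed/Q)^Q\le D^{C_4\kappa}$. On the event $\mathbf A\in\mathcal A$ from the proof of Theorem 2, both $\|\mathbf z\|$ and $\|\mathbf a_j\|$ are at most $2$. The feature vector then has norm at most $2^{Q+1}$, and the coefficient vector of $f$ has norm at most $D(C_5k)^Q\le D^{C_6\kappa}$. Eqn 1 completes the proof. □

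## References

Arora, S.; Ge, R.; and Moitra, A. 2014. New algorithms for learning incoherent and overcomplete dictionaries. In *Proceedings of COLT*.

Atkinson, K., and Han, W. 2012. *Spherical Harmonics and Approximations on the Unit Sphere: An Introduction*. Springer.

Awasthi, P., and Vijayaraghavan, A. 2018. Towards learning sparsely used dictionaries with arbitrary supports. In *Proceedings of FOCS*.

Barak, B.; Kelner, J.; and Steurer, D. 2015. Dictionary learning and tensor decomposition via the sum-of-squares method. In *Proceedings of STOC*.

Baraniuk, R.; Davenport, M.; DeVore, R.; and Wakin, M. 2008. A simple proof of the restricted isometry property for random matrices. *Constructive Approximation* 28(3):253–263.

Barin-Pacela, V.; Joshi, S.; Camacho, I.; Lacoste-Julien, S.; and Klindt, D. 2026. Stop probing, start coding: Why linear probes and sparse autoencoders fail at compositional generalisation. arXiv:2603.28744.

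Beckner, W. 1992. Sobolev inequalities, the Poisson semigroup, and analysis on the sphere $S^n$. *Proceedings of the National Academy of Sciences* 89(11):4816–4819.

Derrida, B. 1981. Random-energy model: An exactly solvable model of disordered systems. *Physical Review B* 24(5):2613–2626.

Diakonikolas, I.; Kane, D.; and Stewart, A. 2017. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In *Proceedings of FOCS*.

Diakonikolas, I.; Kane, D.; and Sun, Y. 2023. SQ lower bounds for learning mixtures of linear classifiers. arXiv:2310.11876.

Fard, M. M.; Grinberg, Y.; Pineau, J.; and Precup, D. 2012. Compressed least-squares regression on sparse spaces. In *Proceedings of AAAI*.

Feldman, V.; Grigorescu, E.; Reyzin, L.; Vempala, S.; and Xiao, Y. 2017. Statistical algorithms and a lower bound for detecting planted cliques. *Journal of the ACM* 64(2).

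Garg, N.; Kleinberg, J.; and Peng, K. 2026. How many features can a language model store under the linear representation hypothesis? arXiv:2602.11246.

Gleichman, S., and Eldar, Y. 2011. Blind compressed sensing. *IEEE Transactions on Information Theory* 57(10):6958–6975.

Jiang, T., and Ma, Y. 2019. Distances between random orthogonal matrices and independent normals. *Transactions of the American Mathematical Society* 372. arXiv:1704.05205.

Kabán, A. 2014. New bounds on compressive linear least squares regression. In *Proceedings of AISTATS*.

Kearns, M. 1998. Efficient noise-tolerant learning from statistical queries. *Journal of the ACM* 45(6):983–1006.

Kunisky, D.; Wein, A.; and Bandeira, A. 2019. Notes on computational hardness of hypothesis testing: Predictions using the low-degree likelihood ratio. arXiv:1907.11636.

LeJeune, D.; Patil, P.; Javadi, H.; Baraniuk, R.; and Tibshirani, R. 2022. Asymptotics of the sketched pseudoinverse. arXiv:2211.03751.

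Maillard, O., and Munos, R. 2009. Compressed least-squares regression. In *Advances in Neural Information Processing Systems*.

Novikov, A., and White, S. 2023. Dictionary learning for the almost-linear sparsity regime. In *Proceedings of ALT*.

Russo, D., and Zou, J. 2016. Controlling bias in adaptive data analysis using information theory. In *Proceedings of AISTATS*.

von Bahr, B., and Esseen, C.-G. 1965. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Annals of Mathematical Statistics* 36(1):299–303.

Zadik, I.; Song, M. J.; Wein, A.; and Bruna, J. 2022. Lattice-based methods surpass sum-of-squares in clustering. In *Proceedings of COLT*.
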